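\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}

\title{Identifying Content and Style by Leveraging Monotonicity:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured data augmentations are designed to let an encoder separate content from individual style attributes. \citet{eastwood2023} support this with a theorem stating that every smooth minimizer of an alignment-and-entropy objective identifies the content and each scalar style variable. However, we show that the theorem is false as stated whenever the content dimension $d_0$ is at least two: an explicit smooth, injective global minimizer violates both conclusions. We give a short, self-contained proof of what is true. The theorem holds as stated for $d_0=1$. For any $d_0$, it holds for exactly those minimizers whose content map is one-to-one, which include all minimizers that are bijections onto the unit cube. The proof needs none of the three identifiability results that the original imports. It rests on one volume comparison and one conditional-probability identity, and it determines each style encoder up to a reflection.
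\end{abstract}

\section{Introduction}\label{sec:intro}

Self-supervised methods train an encoder to give matching outputs on two augmented views of an observation, with an entropy term to prevent collapse. This keeps what the views share (``content'') and removes what varies (``style''). \citet{eastwood2023} keep style as well, by giving each of $M$ augmentations its own embedding space. Their main theorem (Thm.~4.2) asserts that, at the optimum, one space holds the content and each other space holds one style variable.

Their proof draws on an invariance argument of \citet{vonkugelgen2021}, a global invertibility criterion of \citet{zimmermann2021}, and a rigidity lemma of \citet{brehmer2022}. We replace this chain with a direct argument. An optimal encoder has a triangular Jacobian and cannot crush volume, so \textbf{each style output is monotone in its own style variable}. A monotone function with uniform output is a cumulative distribution function (CDF) or its reflection, and this pins down the encoder.

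One step cannot be replaced, because it is wrong: \textbf{a uniform output does not make the content map one-to-one}. Consequently, we do not prove the theorem in its printed generality, and no such proof exists. It fails even in the following model.

\begin{example}[Gaussian content and style]\label{ex:gauss}
We observe $x=(c_1,c_2,s)\sim\mathcal N(0,I_3)$, and an augmentation replaces $s$ by a fresh standard normal variable. With $\Phi$ the standard normal CDF, the encoder $(\Phi(c_1),\Phi(c_2),\Phi(s))$ is optimal and separates content from style. We will find an equally good smooth encoder that stores part of the content in the style space.
\end{example}

\paragraph{Structure and contributions.}
Section~\ref{sec:background} recalls the model and the original claim. Section~\ref{sec:proof} gives the short proof, and Section~\ref{sec:counter} gives the counterexample. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. There are two contributions.
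\begin{itemize}[leftmargin=*]
\item \textbf{Simplification:} an elementary proof that covers every minimizer for which the original conclusion is true, including all minimizers when $d_0=1$ (Thm.~\ref{thm:main}).
\item \textbf{Correction:} for $d_0\ge2$, the claim fails in \emph{every} model that has a smooth minimizer, so further assumptions on the data cannot repair it (Thm.~\ref{thm:counter}).
\end{itemize}

\section{Background: The model and the original claim}\label{sec:background}

\subsection{Data generation and augmentation}

Let $d_0,M\ge1$ and $d=d_0+M$. A latent $z=(c,s_1,\dots,s_M)\in\cZ\subseteq\R^d$ has density $p_z$, content $c\in\R^{d_0}$ and scalar styles $s_m$. We observe $x=f(z)\in\cX:=f(\cZ)$.

Given $z$, draw $\tilde s_l$ and $\tilde s_l'$ from a conditional density $k_l(\cdot\mid s_l)$ for $l=1,\dots,M$, all independently. Put $\tilde z=(c,\tilde s)$, $\tilde z'=(c,\tilde s')$, $\tilde x=f(\tilde z)$ and $\tilde x'=f(\tilde z')$. This defines a law $\Prob_0$. For $m\ge1$, the law $\Prob_m$ is defined in the same way, except that $\tilde s_m':=\tilde s_m$. A single view $\tilde z$ has the same distribution under all these laws, and we write $F_m$ for the CDF of $\tilde s_m$.

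\subsection{Objective and claim}

An encoder $\phi=(\phi_0,\dots,\phi_M)$ consists of $\phi_0:\cX\to(0,1)^{d_0}$ and $\phi_1,\dots,\phi_M:\cX\to(0,1)$. Its loss is
\begin{equation}\label{eq:loss}
\cL(\phi)=\sum_{m=0}^M\mathbb E_{\Prob_m}\big\|\phi_m(\tilde x)-\phi_m(\tilde x')\big\|_2-H\big(\phi(\tilde x)\big),
\end{equation}
where $H$ is differential entropy, equal to $-\infty$ for a law with no density. The hypotheses of \citet{eastwood2023} are the following.
\begin{itemize}[leftmargin=3em]
\item[$A_1$.] The set $\cZ$ is open and simply connected, $f:\cZ\to\cX$ is a diffeomorphism, and $d_0$ is known. The densities $p_z$ and $k_m$ are smooth, $p_z$ has full support, and $k_m(\cdot\mid s_m)$ is supported on an open set around $s_m$.
\item[$A_2$.] The variables $c,\tilde s_1,\dots,\tilde s_M$ are mutually independent.
\item[$A_3$.] The styles are scalar, as above, and $\phi$ is a smooth minimizer of \eqref{eq:loss}.
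\end{itemize}

\begin{claim}[{\citealp[Thm.~4.2]{eastwood2023}}]\label{claim}
Under $A_1$--$A_3$, there are invertible functions $\psi_0,\dots,\psi_M$ with $\phi_0(x)=\psi_0(c)$ and $\phi_m(x)=\psi_m(s_m)$ for $m=1,\dots,M$.
\end{claim}

\subsection{Conventions}\label{sec:conv}

We read the hypotheses as the original proof uses them; Appendix~\ref{app} gives details.
\begin{itemize}[leftmargin=*]
\item The support conditions mean that $p_z>0$ on $\cZ$ and $k_m(s_m\mid s_m)>0$.
\item Augmentations stay in the domain of $f$. This forces $\cZ=\cC\times\cS$, where $\cC$ is open and connected and $\cS=I_1\times\dots\times I_M$ is a product of open intervals.
\item A minimizer attains the global minimum over all measurable encoders.
\end{itemize}
We take ``invertible'' to mean one-to-one. Where we deduce invertibility we also obtain surjectivity, and where we refute it we refute injectivity. The failure of Claim~\ref{claim} in Example~\ref{ex:gauss} does not depend on any of these conventions.

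\section{Identifiability Analysis: Using monotonicity to disentangle}\label{sec:proof}

\begin{theorem}[Identifiability]\label{thm:main}
Assume $A_1$--$A_3$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\phi_0(x)=\psi_0(c)$ for a local diffeomorphism $\psi_0:\cC\to(0,1)^{d_0}$.
\item The map $\psi_0$ is bijective if $d_0=1$, or if $\phi:\cX\to(0,1)^d$ is bijective.
\item If $\psi_0$ is one-to-one, then for each $m\ge1$ the CDF $F_m:I_m\to(0,1)$ is bijective, and
\[
\phi_m(x)=F_m(s_m)\ \text{ for all }x,\qquad\text{or}\qquad\phi_m(x)=1-F_m(s_m)\ \text{ for all }x.
\]
\end{enumerate}
In particular, Claim~\ref{claim} is true for $d_0=1$. For any $d_0$, its conclusion holds if and only if $\psi_0$ is one-to-one.
\end{theorem}

\begin{proof}
Write $h=\phi\circ f$ and $h_m=\phi_m\circ f$.

\medskip\noindent\textbf{Step 1. The map $h$ is triangular and has uniform output.}
Entropy on the unit cube is at most zero, with equality only for the uniform law, so $\cL\ge0$. To attain zero, replace each coordinate of $\tilde z$ by its conditional CDF given the preceding coordinates. This transform makes any random vector with a density uniform on the cube \citep{rosenblatt1952}. Its content block depends only on $c$, and by $A_2$ its $m$th style output is $F_m(\tilde s_m)$, so all alignment terms vanish too. Hence $\cL(\phi)=0$, which means that
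\begin{equation}\label{eq:opt}
h(\tilde z)\text{ is uniform on }(0,1)^d,\qquad h_m(\tilde z)=h_m(\tilde z')\quad\Prob_m\text{-a.s. for }m=0,\dots,M.
\end{equation}

Under $\Prob_m$, the free coordinates $(c,\tilde s,(\tilde s'_l)_{l\ne m})$ of the pair have density
\[
\int p_z(c,s)\prod_{l}k_l(\tilde s_l\mid s_l)\prod_{l\ne m}k_l(\tilde s_l'\mid s_l)\,ds .
\]
Fix a point of $\cZ$. By $A_1$, it has an open box $B\subseteq\cZ$ around it such that the integrand is bounded below by a positive constant when $z,\tilde z,\tilde z'\in B$. So this density is bounded below for $\tilde z,\tilde z'\in B$, and the density of $\tilde z$ is at least some $\kappa>0$ on $B$.

By continuity, the equality in \eqref{eq:opt} therefore holds for \emph{all} pairs in $B$ that share $c$ and, if $m\ge1$, the $m$th style. Thus $\partial h_m/\partial s_l=0$ for $l\ne m$ at the chosen point, which was arbitrary. As each $I_l$ is an interval,
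\begin{equation}\label{eq:tri}
h(c,s)=\big(\psi_0(c),\,\psi_1(c,s_1),\,\dots,\,\psi_M(c,s_M)\big).
\end{equation}

\medskip\noindent\textbf{Step 2. The Jacobian of $h$ is nowhere singular.}
Let $K_r$ be the closed ball of small radius $r$ about a point $z\in\cZ$. The density bound and uniformity give
\begin{equation}\label{eq:vol}
\kappa\vol(K_r)\le\Prob(\tilde z\in K_r)\le\Prob\big(h(\tilde z)\in h(K_r)\big)=\vol\big(h(K_r)\big).
\end{equation}
If $Dh(z)$ were singular, then $h(K_r)$ would have diameter $O(r)$ and lie within $o(r)$ of a hyperplane. Its volume would be $o(r^d)$, contradicting \eqref{eq:vol}. So by \eqref{eq:tri},
\[
\det Dh=\det D\psi_0\cdot\prod_{m=1}^M\frac{\partial\psi_m}{\partial s_m}\ne0\qquad\text{on }\cZ,
\]
and each factor has constant sign because $\cZ$ is connected. The inverse function theorem gives (a).

If $d_0=1$, then $\psi_0$ is strictly monotone. Its image is an interval of full measure in $(0,1)$, and so equals $(0,1)$. If instead $\phi$ is bijective, then $h$ is a homeomorphism onto the cube. For each $y\in(0,1)^{d_0}$, the set $\psi_0^{-1}(y)\times\cS=h^{-1}(\{y\}\times(0,1)^M)$ is then nonempty and connected. By (a), $\psi_0^{-1}(y)$ is discrete, so it is a single point. This proves (b).

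\medskip\noindent\textbf{Step 3. Each style output is a CDF.}
Suppose that $\psi_0$ is one-to-one, and fix $m\ge1$. Replacing $\psi_m$ by $1-\psi_m$ if necessary, we may assume that it is strictly increasing in $s_m$. By \eqref{eq:opt}, $U=\psi_m(c,\tilde s_m)$ is uniform and independent of $\psi_0(c)$. It is therefore independent of $c$, which is a continuous function of $\psi_0(c)$. For each $t\in I_m$, we use this fact, then monotonicity, then $A_2$, to obtain almost surely
\begin{equation}\label{eq:key}
\psi_m(c,t)=\Prob\big(U\le\psi_m(c,t)\mid c\big)=\Prob(\tilde s_m\le t\mid c)=F_m(t).
\end{equation}
The left side is continuous and $c$ has full support, so $\psi_m(c,t)=F_m(t)$ for every $c\in\cC$. In particular, $F_m$ is continuous and strictly increasing on $I_m$. Since $\tilde s_m\in I_m$, it maps $I_m$ onto $(0,1)$. This proves (c).
\end{proof}

\paragraph{Discussion of Thm.~\ref{thm:main}.}
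The outside facts used are the entropy bound on the cube, the conditional CDF transform and the inverse function theorem. The argument needs only continuous densities, a $C^1$ map $h$ and a connected $\cZ$; simple connectivity plays no role. Identity~\eqref{eq:key} shows at once that the style output ignores content and which function of style it is.

The condition in (c) cannot be weakened, since it is part of the conclusion of Claim~\ref{claim}. Part (b) gives a sufficient condition that refers only to the encoder. We show next that some such condition is needed as soon as $d_0\ge2$.

\section{Counterexample: Hiding content in a style space}\label{sec:counter}

With two content dimensions, one coordinate can be wound around a circle. The content output then forgets the number of turns, and a style output can store that number without disturbing uniformity.

\subsection{Setup}

Consider the band
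\[
\Sigma=\{(\theta,v)\in\R\times(0,1):\ \Phi(\theta-1)<v<\Phi(\theta)\}.
\]
Its horizontal slices are the unit intervals $\Phi^{-1}(v)<\theta<\Phi^{-1}(v)+1$, so it has area one. Its vertical slices have length $w(\theta)=\Phi(\theta)-\Phi(\theta-1)>0$. Hence $G(\theta)=\int_{-\infty}^\theta w(t)\,dt$ is a smooth diffeomorphism from $\R$ onto $(0,1)$. For $(a,b,u)\in(0,1)^3$, put
\begin{equation}\label{eq:coords}
r=\sqrt{-2\log a},\qquad\theta=G^{-1}(b),\qquad v=(1-u)\,\Phi(\theta-1)+u\,\Phi(\theta),
\end{equation}
and define
\begin{equation}\label{eq:T}
T(a,b,u)=\big(\Phi(r\cos2\pi\theta),\ \Phi(r\sin2\pi\theta),\ v\big).
\end{equation}

\subsection{Results}

\begin{lemma}\label{lem:T}
The map $T:(0,1)^3\to(0,1)^3$ is smooth and one-to-one, and it preserves the uniform law.
\end{lemma}

\begin{proof}
Smoothness is clear from the formulas. The map $(b,u)\mapsto(\theta,v)$ is a diffeomorphism from $(0,1)^2$ onto $\Sigma$, with Jacobian determinant $w(\theta)^{-1}w(\theta)=1$. For a uniform input, $(\theta,v)$ is therefore uniform on $\Sigma$ and independent of $r$.

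The horizontal slices show that $v$ is uniform and that, given $v$, the angle $2\pi\theta$ is uniform modulo $2\pi$. Since $r$ has density $re^{-r^2/2}$, the point $(r\cos2\pi\theta,r\sin2\pi\theta)$ is standard Gaussian in the plane and independent of $v$. So the output is uniform.

Finally, the output determines $r$, $v$ and $\theta\bmod1$. As $v$ confines $\theta$ to an open unit interval, the output also determines $\theta$, and hence $(a,b,u)$.
\end{proof}

\begin{theorem}[Non-identifiability]\label{thm:counter}
Let $d_0\ge2$, assume $A_1$--$A_3$, and suppose that $\phi$ satisfies the conclusion of Claim~\ref{claim}. Then there is a smooth, one-to-one global minimizer $\phi^\dagger$ such that $\phi_0^\dagger$ does not determine the content and $\phi_1^\dagger$ is not a function of the first style, even up to null sets. Hence Claim~\ref{claim} fails in every model with $d_0\ge2$ that satisfies $A_1$ and $A_2$ and has a smooth minimizer.
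\end{theorem}

\begin{proof}
Let $a,b$ be the first two coordinates of $\phi_0$, and let $u=\phi_1$. Define $\phi^\dagger$ by replacing $(a,b,u)$ with $T(a,b,u)$ and keeping the other coordinates. By Lemma~\ref{lem:T} and \eqref{eq:opt}, $\phi^\dagger$ is smooth and one-to-one, and $\phi^\dagger(\tilde x)$ is uniform. The first two outputs of $T$ do not involve $u$. So $\phi_0^\dagger$ depends only on $c$, and $\phi_m^\dagger$ only on $(c,s_m)$. All alignment terms vanish, and $\cL(\phi^\dagger)=0$.

Now evaluate everything at $\tilde x$. The variable $\theta$ is a function of $c$ with density $w$, and it is independent of the coordinates of $\phi_0$ other than $b$. The output $\phi_0^\dagger$ is a function of those coordinates and of $\alpha=\theta\bmod1$. Given all of these, $\theta$ equals $\alpha+n$ with probability $w(\alpha+n)>0$ for every integer $n$. So $\phi_0^\dagger$ determines neither $\theta$ nor $c$.

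Given $\tilde s_1$, the value $u$ is fixed, while $\theta$ still has density $w$ by $A_2$. By \eqref{eq:coords}, $\phi_1^\dagger=v$ is strictly increasing in $\theta$. So it is not a function of $\tilde s_1$.

For the last assertion, a smooth minimizer either violates Claim~\ref{claim} already or yields a $\phi^\dagger$ that does.
\end{proof}

\paragraph{Example~\ref{ex:gauss} (continued).}
Here $\cZ=\R^3$, $f$ is the identity, and all densities are smooth and positive, so $A_1$ and $A_2$ hold. The encoder
\[
\phi^\dagger(c_1,c_2,s)=T\big(\Phi(c_1),\Phi(c_2),\Phi(s)\big)
\]
is smooth and has the least possible loss, zero. Consider the observations $x_n=(0,\Phi^{-1}(G(n)),0)$ for $n\in\mathbb Z$. They have \emph{different contents and the same style}. Yet they receive the \emph{same content code}, because $\theta=n$, and \emph{different style codes} $\frac12(\Phi(n-1)+\Phi(n))$.

\paragraph{Discussion of Thm.~\ref{thm:counter}.}
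The original proof breaks at the end of its Step~2. Citing Prop.~5 of \citet{zimmermann2021}, it infers that $\psi_0$ is invertible because it carries one regular density to another. The first two coordinates of \eqref{eq:T} refute this inference: they form a smooth, infinite-to-one map of the open square into itself that preserves the uniform law. Only local invertibility follows, as in Thm.~\ref{thm:main}(a).

Two natural repairs also fail. Requiring an injective encoder does not exclude $\phi^\dagger$, so surjectivity matters in Thm.~\ref{thm:main}(b). Adding a content entropy term $-H(\phi_0(\tilde x))$, as in the training loss of \citet{eastwood2023}, does not exclude it either, since $\phi_0^\dagger(\tilde x)$ is already uniform.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering
\caption{\textbf{Comparison with the proof of \citet{eastwood2023}.} Both proofs begin by showing that the minimal loss is zero. The table lists what each uses afterwards.}\label{tab:compare}
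\medskip
\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Task} & \textbf{Original proof} & \textbf{This paper}\\
\midrule
Remove unshared styles & cites \citet{vonkugelgen2021} & continuity on a box\\
Invert the content map & cites \citet[Prop.~5]{zimmermann2021} & \eqref{eq:vol} if $d_0=1$; can fail if $d_0\ge2$\\
Remove content from style & cites \citet[Lemma~2]{brehmer2022} & \eqref{eq:key}\\
Invert the style maps & cites \citet[Prop.~5]{zimmermann2021} & \eqref{eq:vol}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Identifiability from augmented views.}
The model and the objective are due to \citet{eastwood2023}, and Table~\ref{tab:compare} compares the two proofs. Our Step~1 follows their strategy and that of \citet{vonkugelgen2021}, including the CDF construction and the passage from almost sure invariance to functional invariance. Deducing a nonsingular Jacobian from regular densities is the local part of the idea of \citet{zimmermann2021}. The rigidity of scalar measure-preserving maps is the idea behind the lemma of \citet{brehmer2022}. Our simplification is to apply the volume bound once, to the whole triangular map. This gives all the monotonicity at the same time, after which \eqref{eq:key} is the classical probability integral transform. We know of no other proof of the theorem and no earlier counterexample; recent work cites it as established \citep{gilliganlee2026}.

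\paragraph{Entropy and invertibility.}
In Example~\ref{ex:gauss}, $\phi_0^\dagger$ alone is smooth, perfectly aligned and uniform. It therefore also contradicts the invertibility conclusion of \citet[Thm.~4.4]{vonkugelgen2021}, though not their results that assume an invertible model. \citet{daunhawer2023} invoke the same criterion in a multimodal setting. \citet{mikulasch2026} describe entropy maximization as a bias towards invertibility, and assume an invertible encoder in their identifiability results.

\paragraph{Spurious solutions.}
Composing a solution with a measure-preserving map is a standard way to disprove identifiability \citep{hyvarinen1999,ghosh2022}. Here the map must also respect the triangular form \eqref{eq:tri}. Ours combines the polar transform of \citet{box1958} with the band $\Sigma$, which unwinds the angle.

\section{Conclusion}\label{sec:conclusion}

Alignment makes an optimal encoder triangular, and maximal entropy makes its Jacobian nonsingular. Once the content map is one-to-one, a single identity shows that each style output is a CDF or its reflection. This proves the theorem of \citet{eastwood2023} for scalar content, and for bijective encoders in every dimension. With two or more content dimensions and no condition on the encoder, the theorem is false. We have not studied whether training finds winding solutions such as $\phi^\dagger$ in practice.

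\appendix
\section{Details on the Conventions}\label{app}

\paragraph{Positivity.}
The original proof works with regular densities, which are positive everywhere. If isolated zeros were allowed, Claim~\ref{claim} would fail even for $d_0=1$. Take a smooth $g:\R\to(0,1)$ with exactly two critical points that rises from $0$ to $2/3$, falls to $1/3$, and then rises to $1$. Choose smooth nonnegative functions $\rho_1,\rho_2,\rho_3$ on $(0,1)$ that sum to one and are positive exactly on $(0,2/3)$, $(1/3,2/3)$ and $(1/3,1)$, respectively. Give $c$ the density $\rho_j(g(c))\,|g'(c)|$ on the $j$th branch of $g$. This density is smooth, since it vanishes to infinite order at the two critical points, and it is positive elsewhere. The variable $g(c)$ has density $\sum_j\rho_j=1$. With an independent Gaussian style as in Example~\ref{ex:gauss}, the encoder $(g(c),\Phi(s))$ has zero loss, although $g$ is not one-to-one.

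\paragraph{The latent domain.}
That augmentations stay in $\cZ$ means the following: if $(c,s)\in\cZ$ and $k_m(t_m\mid s_m)>0$ for all $m$, then $(c,t)\in\cZ$. Let $\cC$ and $I_m$ be the projections of $\cZ$, which are open and connected, and let $\cS=\prod_mI_m$. For $c\in\cC$, the slice $\{s:(c,s)\in\cZ\}$ is nonempty and open. It is also closed in $\cS$: if points $s^n$ of the slice converge to $t\in\cS$, then by continuity $k_m(t_m\mid s^n_m)>0$ for all $m$ and all large $n$. So the slice equals $\cS$, and $\cZ=\cC\times\cS$. \citet{vonkugelgen2021} assume a content--style product domain outright.

\paragraph{Minimizers.}
Like our Step~1, the original proof obtains $\cL(\phi)=0$ by comparing $\phi$ with the conditional CDF transform. (Outputs of that transform equal to $0$ or $1$ have probability zero and may be reset to $1/2$.) This is our only use of minimality. Thm.~\ref{thm:main} therefore also holds for smooth minimizers within any class that contains this transform, or any other encoder of zero loss.

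\end{document}
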